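\documentclass[a4paper]{article}

\usepackage{amsthm,mathtools,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage{geometry}

\newtheorem{Lem}{Lemma}[section]
\newtheorem{Thm}[Lem]{Theorem}
\newtheorem{Conj}[Lem]{Conjecture}
\newtheorem{Def}[Lem]{Definition}
\newtheorem{Rm}[Lem]{Remark}
\newtheorem{Notation}[Lem]{Notation}
\DeclareMathOperator*{\argmin}{\arg\!\min}
\DeclareMathOperator{\vol}{vol}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Long Time Uniqueness of Diffusion Means\\ Characterizes Symmetric Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Inference for a mean on a manifold usually starts from the assumption that the mean is a single point. For the intrinsic mean, this is guaranteed on every complete simply connected manifold of nonpositive curvature. Diffusion means, the most likely origins of a Brownian motion run for time $t$, approach intrinsic means for short times, and examples on spheres suggest that they become better behaved as $t$ grows. Here, we determine when they are unique for long times, among all connected Riemannian manifolds that cover a closed manifold. There are arbitrarily large times at which all finitely supported distributions have a unique diffusion mean if and only if the manifold is a simply connected symmetric space of nonpositive curvature. On these spaces, which include the positive definite matrices, we show that the heat kernel is strongly log-concave. Hence diffusion means are unique at all times and are estimated at the standard rate, and we identify their long time limit. On all other manifolds of the class, including the negatively curved ones, uniqueness fails at every sufficiently large time.
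\end{abstract}

\section{Introduction}
\label{sec:intro}

Means on non-Euclidean spaces are defined by minimization, so they are sets rather than points. Central limit theorems and the tests built on them require that this set has only one element. For the \textit{intrinsic mean}, which minimizes expected squared geodesic distance, there is a classical sufficient condition that does not involve the data. On a complete simply connected manifold of nonpositive curvature, every distribution with finite second moment has exactly one intrinsic mean, see \cite{Karcher,Afsari}.

The \textit{diffusion means} of \cite{EHHS} replace squared distance by the negative logarithm of the heat kernel at a time $t>0$. For $t\to0$ they accumulate at intrinsic means. For $t\to\infty$ they accumulate at \textit{extrinsic means} on spheres \cite{EHHS} and, as shown by D\"usberg and Eltzner \cite{DE}, on real projective spaces. The latter authors propose compact symmetric spaces as the natural setting for such long time results. In line with these examples, it is remarked in \cite{HEH} that non-uniqueness appears to become less likely as $t$ increases. The limit theorems of \cite{EHHS} and the recent time-uniform ones of \cite{Cao} take uniqueness as a hypothesis.

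In this paper, we show that at long times uniqueness itself singles out symmetric spaces. We consider all connected Riemannian manifolds that cover a closed manifold, with no assumption on curvature or topology. The main result, Theorem~\ref{thm:main}, states that \textit{there are arbitrarily large times at which all finitely supported distributions have a unique diffusion mean if and only if the manifold is a simply connected symmetric space of nonpositive curvature}. Thus the classical curvature criterion does not carry over to diffusion means. It already fails on the universal cover of any closed surface of non-constant negative curvature.

For sufficiency, we prove that on these symmetric spaces the negative logarithm of the heat kernel remains convex after subtracting $d^2/(2t)$. The closest earlier result known to us is the strict log-concavity of the heat kernel of real hyperbolic space, due to Ishige, Salani and Takatsu \cite{IST}. Hamilton \cite{Hamilton} proved a Hessian bound in the opposite direction under nonnegative curvature and parallel Ricci tensor. Our bound holds in every rank, in particular for positive definite matrices with the affine invariant metric. It also yields the long time limit of diffusion means on these spaces, which is the noncompact counterpart of the question studied in \cite{DE}.

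For necessity, we first show that uniqueness at a single time forces the heat kernel to be log-concave at that time and the manifold to be simply connected without focal points. We then show that log-concavity at arbitrarily large times forces equality between the bottom of the spectrum and a quarter of the squared volume entropy. The last step, from this equality to symmetry, is a theorem of Ledrappier and Shu \cite{LS}, which in turn builds on \cite{BCG,Watkins,Zimmer}.

\section{Preliminaries}
\label{sec:prelim}

We first fix the class of spaces. Manifolds are smooth, connected, without boundary and of dimension $m\ge2$, and $d$ is the geodesic distance. A function on a manifold is called convex if it is convex along all geodesics.

\begin{Def}[Compact quotient]
A Riemannian manifold $(\M,g)$ \emph{has a compact quotient} if there is a Riemannian covering map from $\M$ onto a compact manifold.
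\end{Def}

From now on, $\M$ is assumed to have a compact quotient. It is then complete, with bounded curvature, positive injectivity radius and at most exponential volume growth. The class contains all closed manifolds and their universal covers. By \cite{Borel}, it contains all simply connected symmetric spaces of nonpositive curvature. These are the products of a Euclidean space and a symmetric space of noncompact type, where either factor may be absent.

\begin{Def}[Diffusion means and uniqueness]
Let $p(x,y,t)$ be the heat kernel of $\frac12\Delta$ on $\M$, let $P_t$ be its semigroup, and write
$$\ell^t_x(y):=-\ln p(x,y,t).$$
Following \cite{EHHS}, the \emph{diffusion $t$-mean set} of a random variable $X$ on $\M$ is
$$E_t(X):=\argmin_{y\in\M}\E[\ell_X^t(y)].$$
We say that $\M$ satisfies $(U_t)$ if $E_t(X)$ is a single point whenever $X$ takes finitely many values. Equivalently, every function in the cone
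$$\mathcal C_t:=\Big\{\sum_{i=1}^N c_i\ell^t_{x_i}: N\ge1,\ c_i>0,\ x_i\in\M\Big\}$$
has exactly one minimizer.
\end{Def}

The following standard facts about the heat equation will be used.

\begin{Thm}[Heat kernel estimates]\label{thm:heat}\phantom{ }
\begin{enumerate}
\item[1)] For every $T>0$ there is $C$ such that for all $x,y\in\M$ and $0<s\le T$
\begin{equation}\label{eq:gauss}
\Big|\ell_x^s(y)-\frac{d(x,y)^2}{2s}\Big|\le C\big(1+d(x,y)+|\ln s|\big).
\end{equation}
\item[2)] For every $\tau>0$ there is $C$ such that for all $x,y,z\in\M$ and $s\ge1$
\begin{equation}\label{eq:harnack}
p(x,y,s)\le Ce^{Cd(y,z)^2}p(x,z,s+\tau).
\end{equation}
\item[3)] Nonnegative solutions of the heat equation are determined by their initial values. In particular, $P_tu=e^{\kappa^2t/2}u$ if $u>0$ and $\Delta u=\kappa^2u$.
\end{enumerate}
\end{Thm}

Part 1) combines the upper bound $p\le Cs^{-m/2}(1+d^2/s)^{m/2}e^{-d^2/(2s)}$ from \cite[Chapter~15]{Grigoryan} with the lower bound $p\ge cs^{-m/2}e^{-d^2/(2s)-Cd}$, which follows by comparison with hyperbolic space \cite{CY,DM}. Parts 2) and 3) are due to \cite{LY}. By \eqref{eq:gauss}, the function $\E[\ell^t_X]$ is finite and continuous with compact sublevel sets whenever $X$ has finite second moment. In that case $E_t(X)$ is not empty.

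Next, we recall the geometric objects that will be extracted from the likelihood.

\begin{Def}[Busemann functions and focal points]
For a unit vector $w\in T_y\M$ and $r>0$, let
$$\gamma_w(s):=\exp_y(sw),\qquad b_{w,r}:=d(\gamma_w(r),\cdot)-r.$$
If $\gamma_w$ is minimizing on $[0,\infty)$, it is called a \emph{ray}, and $b_w:=\lim_{r\to\infty}b_{w,r}$ is its \emph{Busemann function}. The manifold has \emph{no focal points} if $\frac{d}{ds}|J(s)|^2>0$ for all $s>0$ and every nonzero Jacobi field $J$ with $J(0)=0$.
\end{Def}

If $\gamma_w$ is a ray, then $b_{w,r}$ is smooth near $y$, with $b_{w,r}(y)=0$ and $\nabla b_{w,r}(y)=-w$.

\begin{Thm}\cite{Green,Eschenburg}\label{thm:focal}
Let $\M$ be simply connected without conjugate points. For every unit vector $w\in T_y\M$, the restriction of $\nabla^2b_{w,r}(y)$ to $w^\perp$ is strictly decreasing in $r$. These restrictions are all positive definite if and only if $\M$ has no focal points. In that case $b_w$ is of class $C^2$, and $\nabla^2b_w(y)=\lim_{r\to\infty}\nabla^2b_{w,r}(y)$ depends continuously on $w$.
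\end{Thm}

For simply connected $\M$ and any $o\in\M$, the bottom of the spectrum and the volume entropy are
$$\lambda_0:=\inf_{0\ne\chi\in C_c^\infty(\M)}\frac{\int|\nabla\chi|^2}{\int\chi^2},\qquad v:=\lim_{R\to\infty}\frac1R\ln\vol B(o,R).$$
Testing with approximations of $e^{-sd(o,\cdot)}$, $s>v/2$, shows that $4\lambda_0\le v^2$. The equality case is the following rigidity theorem.

\begin{Thm}\cite[Theorem~1.1]{LS}\label{thm:LS}
A closed Riemannian manifold without focal points is locally symmetric if and only if its universal cover satisfies $4\lambda_0=v^2$.
\end{Thm}

We close this section by showing that data points can pull the likelihood in every direction. Vectors \emph{positively span} a vector space if each of its elements is a linear combination of them with nonnegative coefficients.

\begin{Lem}\label{lem:span}
For every $t>0$ and every compact $Q\subset\M$ there are $x_1,\dots,x_N\in\M$ such that the vectors $\nabla\ell^t_{x_i}(y)$ positively span $T_y\M$ for all $y\in Q$.
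\end{Lem}
\begin{proof}
It suffices to find, for every unit vector $e\in T_y\M$, a point $x$ with $\langle\nabla\ell_x^t(y),e\rangle>0$. Indeed, by compactness finitely many points then serve all unit vectors over $Q$, and a finite set of vectors that lies in no closed half-space through the origin positively spans.

Suppose there is no such $x$, and put $q_s(x):=\langle\nabla_yp(x,y,s),e\rangle$. Then $q_t\ge0$. By \eqref{eq:gauss} and interior parabolic estimates near $y$, the function $q_s$ has Gaussian decay and we may differentiate under integrals over $x$. From $\int p(x,y,t)\,dx=1$ we get $\int q_t=0$, so $q_t=0$. Since $q_t=P_{t-s}q_s$ and $P_{t-s}$ is injective on $L^2$, we have $q_s=0$ for all $s\le t$. Hence $\langle\nabla P_sf(y),e\rangle=0$ for all $f\in C_c^\infty(\M)$. Letting $s\to0$ gives $\langle\nabla f(y),e\rangle=0$ for all such $f$, which is impossible.
\end{proof}

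\section{Uniqueness of Diffusion Means and Symmetric Spaces}
\label{sec:main}

The characterization is obtained in four steps. We first treat symmetric spaces by a maximum principle. Turning to the converse, we show that $(U_t)$ excludes all critical points of the likelihood except its minimizer. We then move data points to infinity to deduce convexity of the likelihood and absence of focal points. Finally, we let $t\to\infty$ and verify the hypothesis of Theorem~\ref{thm:LS}.

\subsection{Convexity of the Likelihood on Symmetric Spaces}
\label{sec:sym}

In this subsection, $\M$ is a simply connected symmetric space of nonpositive curvature. For the structure theory we refer to \cite{Helgason}.

\begin{Notation}
Fix $o\in\M$ and let $K$ be its stabilizer in the transvection group. Let $\fa\subset T_o\M$ be the tangent space of a maximal flat, which we identify with this flat. The positive restricted roots $\alpha$, with multiplicities $n_\alpha$, are viewed as vectors in $\fa$. We write $\alpha(H)=\langle\alpha,H\rangle$, and $s_\alpha$ is the reflection in the wall $\{\alpha(H)=0\}$. For a smooth function $f$ on $\fa$ invariant under all $s_\alpha$, define the continuous function
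$$T_\alpha f(H):=\begin{cases}\coth(\alpha(H))\,\partial_\alpha f(H)&\text{if }\alpha(H)\ne0,\\ |\alpha|^{-2}\,\partial_\alpha^2f(H)&\text{if }\alpha(H)=0.\end{cases}$$
\end{Notation}

The flat $\fa$ is totally geodesic and meets every $K$-orbit, always orthogonally. Let $F$ be a smooth $K$-invariant function with restriction $f$ to $\fa$. The Hessian of $F$ at $H\in\fa$ is block diagonal. One block is the Euclidean Hessian $D^2f(H)$, and the others are the scalars $T_\alpha f(H)$ with multiplicity $n_\alpha$. In particular,
\begin{equation}\label{eq:radial}
\Delta F|_\fa=\operatorname{tr}D^2f+\sum_\alpha n_\alpha T_\alpha f.
\end{equation}
If $f$ is convex, invariance under $s_\alpha$ gives $T_\alpha f\ge0$, and so $F$ is convex on $\M$.

The next proof uses the convex envelope method of \cite{ALL}. The terms $T_\alpha$ are singular at the walls and have no fixed convexity. They can be controlled because reflection symmetry keeps the relevant contact points on the same side of a wall.

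\begin{Thm}[Strong log-concavity]\label{thm:logconcave}
For all $x\in\M$ and $t>0$, the function $\ell_x^t-\frac{1}{2t}d(x,\cdot)^2$ is convex. In particular, $\nabla^2\ell^t_x\ge g/t$.
\end{Thm}
\begin{proof}
We may take $x=o$. Let $r:=d(o,\cdot)$, fix $\delta,T>0$ and put $U(\cdot,t):=P_t(e^{-r^2/(2\delta)})$. This function is positive and $K$-invariant. Since $\Delta r^2\ge0$, the function $e^{-r^2/(2(t+\delta))}$ is a supersolution of the heat equation, so it dominates $U$. With $s:=t+2\delta$, define
$$u(H,t):=U(H,t)\,e^{|H|^2/(2s)},\qquad (H,t)\in\fa\times[0,T].$$
Then $0<u\le e^{-c|H|^2}$ for some $c>0$, and $u(H,0)=e^{-|H|^2/(4\delta)}$. By \eqref{eq:radial},
\begin{equation}\label{eq:u}
\partial_tu=\frac12\operatorname{tr}D^2u+\frac12\sum_\alpha n_\alpha T_\alpha u-\frac1s\langle H,\nabla u\rangle-\frac{V(H)}{2s}u,
\end{equation}
where $V(H):=\dim\fa+\sum_\alpha n_\alpha\,\alpha(H)\coth\alpha(H)$ is positive and convex.

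Let $\hat u(H,t)$ be the supremum of $\prod_iu(H_i,t)^{\theta_i}$ over all finite convex combinations $H=\sum_i\theta_iH_i$. Thus $-\ln\hat u(\cdot,t)$ is the convex envelope of $-\ln u(\cdot,t)$. By Carath\'eodory's theorem and the bound $-\ln u\ge c|H|^2$, the supremum is attained, $\hat u$ is upper semicontinuous and $u\le\hat u\le e^{-c|H|^2}$. We claim that $\hat u=u$.

Otherwise, for small $\eps>0$, the function $\hat u-u-\eps t$ has a positive maximum at some $(H_*,t_*)$, and $t_*>0$. From now on, functions are evaluated at $t_*$ unless a time is shown. Choose $H_i$ and $\theta_i>0$ attaining $\hat u(H_*)$, and a subgradient $\xi$ of $-\ln\hat u$ at $H_*$. Each $H_i$ is then a global maximizer of $\ln u+\langle\xi,\cdot\rangle$. Differentiating, and comparing $H_i$ with $s_\alpha H_i$, we obtain
\begin{equation}\label{eq:contact}
\nabla\ln u(H_i)=-\xi,\qquad D^2\ln u(H_i)\le0,\qquad\alpha(\xi)\,\alpha(H_i)\ge0.
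\end{equation}
The smooth function $\psi(H,t):=\prod_iu(H_i+H-H_*,t)^{\theta_i}$ lies below $\hat u$ and agrees with it at $(H_*,t_*)$. Hence at this point
\begin{equation}\label{eq:max}
\psi>u,\qquad\nabla u=-\psi\xi,\qquad\psi\sum_i\theta_i\frac{D^2u}{u}(H_i)=D^2\psi\le D^2u,\qquad\partial_t\psi\ge\partial_tu+\eps.
\end{equation}
The formula for $D^2\psi$ uses that the gradients in \eqref{eq:contact} coincide. We now show that for every $\alpha$
\begin{equation}\label{eq:root}
\psi(H_*)\sum_i\theta_i\frac{T_\alpha u}{u}(H_i)\le T_\alpha u(H_*).
\end{equation}

\textit{Case 1} ($\alpha(\xi)\ne0$). Since $\partial_\alpha u$ vanishes on the wall, \eqref{eq:contact} shows that all $\alpha(H_i)$ are nonzero and have the sign of $\alpha(\xi)$. Then \eqref{eq:root} reduces to $\sum_i\theta_i\coth|\alpha(H_i)|\ge\coth|\alpha(H_*)|$, which holds by convexity of $\coth$ on $(0,\infty)$.

\textit{Case 2} ($\alpha(\xi)=0$ and all $H_i$ lie on the wall). Then $H_*$ lies on the wall, and \eqref{eq:root} is the Hessian inequality of \eqref{eq:max} in direction $\alpha$.

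\textit{Case 3} ($\alpha(\xi)=0$ and some $H_j$ lies off the wall). By \eqref{eq:contact}, every summand on the left of \eqref{eq:root} is nonpositive. Moreover $\partial_\alpha u(H_*)=0$, so the right side vanishes if $H_*$ is off the wall. Suppose $H_*$ is on the wall. Moving part of the weight of $H_j$ to $s_\alpha H_j$ shows that $\hat u(H_*+\tau\alpha)\ge\hat u(H_*)$ for all small $\tau$ of one sign. By the choice of $H_*$, also $u(H_*+\tau\alpha)\ge u(H_*)$ for these $\tau$. Hence $\partial_\alpha^2u(H_*)\ge0$, and the right side is nonnegative.

This proves \eqref{eq:root}. For the remaining terms of \eqref{eq:u} we have
$$\psi(H_*)\sum_i\theta_i\Big\langle H_i,\frac{\nabla u}{u}(H_i)\Big\rangle=\langle H_*,\nabla u(H_*)\rangle,\qquad\psi(H_*)\sum_i\theta_iV(H_i)\ge u(H_*)V(H_*).$$
Inserting \eqref{eq:u} into $\partial_t\psi=\psi\sum_i\theta_i(\partial_tu/u)(H_i)$ therefore gives $\partial_t\psi\le\partial_tu$ at $(H_*,t_*)$. This contradicts \eqref{eq:max}.

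So $-\ln u(\cdot,t)$ is convex. As $\delta\to0$, the functions $U(\cdot,t)/\int e^{-r^2/(2\delta)}$ converge pointwise to $p(o,\cdot,t)$. Thus $\ell^t_o-r^2/(2t)$ is convex on $\fa$, and hence on $\M$. The last assertion follows from $\nabla^2r^2\ge2g$.
\end{proof}

This bound settles uniqueness, the rate of estimation and the long time limit. The likelihood is additive over Riemannian products, and on a Euclidean factor the diffusion mean is the expectation for all $t$. For the limit, it is therefore enough to consider spaces of noncompact type. There we write $\varphi_\nu$, $\nu\in\fa$, for Harish-Chandra's spherical functions, and $\Xi$ for the invariant kernel on $\M\times\M$ with $\Xi(o,\cdot)=\varphi_0$.

\begin{Thm}[Uniqueness and long time limit]\label{thm:limit}
Let $X$ be a random variable on $\M$ with $\E[d(o,X)^2]<\infty$.
\begin{enumerate}
\item[1)] For every $t>0$, the set $E_t(X)$ is a single point $\mu_t$.
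\item[2)] The sample diffusion $t$-mean $\hat\mu_{t,n}$ of $n$ independent copies of $X$ satisfies
$$\E\big[d(\hat\mu_{t,n},\mu_t)^2\big]\le\frac{t^2}{n}\,\E\big[|\nabla\ell_X^t(\mu_t)|^2\big]<\infty.$$
\item[3)] If $\M$ is of noncompact type, then $y\mapsto\E[-\ln\Xi(X,y)]$ has a unique minimizer $\mu_\infty$, and $\mu_t\to\mu_\infty$ as $t\to\infty$.
\end{enumerate}
\end{Thm}
\begin{proof}
The function $\E[\ell_X^t]$ is strictly convex with compact sublevel sets, which gives 1).

By convexity and \eqref{eq:gauss}, we have $|\nabla\ell_x^t(y)|\le\sup_{B(y,1)}\ell^t_x-\ell^t_x(y)\le C(1+d(x,y))$. So $\nabla\ell_X^t(\mu_t)$ is square integrable, and differentiating under the expectation shows that it is centered. The sample function $\hat L:=\frac1n\sum_i\ell^t_{X_i}$ has Hessian at least $g/t$, whence $d(\hat\mu_{t,n},\mu_t)\le t|\nabla\hat L(\mu_t)|$. Squaring and taking expectations gives 2).

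For 3), the spherical inversion formula \cite[Chapter~IV]{Helgason} yields
$$\frac{p(o,y,t)}{p(o,o,t)}=\frac{\int_\fa e^{-t|\nu|^2/2}\varphi_\nu(y)\,|\mathbf c(\nu)|^{-2}d\nu}{\int_\fa e^{-t|\nu|^2/2}\,|\mathbf c(\nu)|^{-2}d\nu}\longrightarrow\varphi_0(y).$$
Here we use that $\varphi_\nu(y)$ is continuous in $\nu$ with $|\varphi_\nu|\le1$, and that the Plancherel density $|\mathbf c|^{-2}$ is polynomially bounded and positive almost everywhere. Thus $-\ln\Xi(x,\cdot)$ is a limit of the convex functions $\ell_x^t-\ell_o^t(o)$. It is also real analytic and tends to infinity at infinity, so it cannot be affine on a geodesic segment. Hence it is strictly convex.

Since $p(o,o,t)$ decreases in $t$, inequality \eqref{eq:harnack} gives
$$0\le\ell_x^t(y)-\ell_o^t(o)\le C\big(1+d(x,y)^2\big)\qquad\text{for }t\ge2.$$
By dominated convergence, $\E[\ell_X^t]-\ell_o^t(o)$ tends to $L_\infty:=\E[-\ln\Xi(X,\cdot)]$. The convergence is locally uniform, because the functions are convex and locally uniformly bounded. The function $L_\infty$ is strictly convex and tends to infinity by Fatou's lemma, so it has a unique minimizer $\mu_\infty$. Given $\eps>0$, for large $t$ the values of $\E[\ell^t_X]$ on the sphere of radius $\eps$ about $\mu_\infty$ exceed its value at $\mu_\infty$. Convexity then gives $d(\mu_t,\mu_\infty)<\eps$.
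\end{proof}

\subsection{Critical Points of the Likelihood}

We return to a general manifold $\M$ with a compact quotient. In this subsection and the next, we fix one time $t>0$, assume $(U_t)$ and write $\ell_x:=\ell_x^t$. The first lemma turns uniqueness of global minimizers into information about all critical points. It is analogous to the Bunt--Motzkin theorem, by which a closed subset of $\R^m$ with unique nearest points is convex.

\begin{Lem}\label{lem:critical}
The only critical point of a function $F\in\mathcal C_t$ is its minimizer. In particular, $\M$ is not compact.
\end{Lem}
\begin{proof}
Let $y_*$ be a critical point of $F$. Choose a connected, relatively compact open set $O$ containing $y_*$ and the minimizer of $F$. Choose $x_1,\dots,x_N$ as in Lemma~\ref{lem:span} for $\overline O$, including the points that occur in $F$. For $c\in[0,\infty)^N\setminus\{0\}$, let $F_c:=\sum_ic_i\ell_{x_i}$ and let $\mu(c)$ be its minimizer. By uniqueness and \eqref{eq:gauss}, $\mu$ is continuous. Write $F=F_{c^*}$ and put
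$$A:=\{(c,y)\in(0,\infty)^N\times O:\nabla F_c(y)=0\},\qquad A_0:=\{(c,y)\in A:y=\mu(c)\}.$$
The kernels of the surjective linear maps $c\mapsto\sum_ic_i\nabla\ell_{x_i}(y)$ form a vector bundle over $O$. The set $A$ is open in this bundle. Its fibers are convex, and they are nonempty by positive spanning. So $A$ is connected. The subset $A_0$ is closed in $A$, and it is nonempty because $\mu(c)\in O$ for $c$ near $c^*$.

To see that $A_0$ is open in $A$, let $(c^j,y^j)\in A$ converge to $(c^0,y^0)\in A_0$. After renumbering, $z:=(\ell_{x_1},\dots,\ell_{x_m})$ is a chart near $y^0$. We use it to identify a neighborhood of $y^0$ with a closed ball $B\subset\R^m$ centered at $y^0$. On $B$ we have
$$F_c-\langle a,z\rangle=F_{c-(a,0)}.$$
If $c$ is near $c^0$ and $a\in\R^m$ is small, this function has the unique minimizer $\mu(c-(a,0))$ on $B$.

Let $\hat F_j$ be the Euclidean convex envelope of $F_{c^j}|_B$, and let $a_j$ be a subgradient of $\hat F_j$ at $y^j$. For every small $\rho>0$,
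$$\rho|a_j|\le\max_{|z-y^j|\le\rho}F_{c^j}-\min_BF_{c^j}\;\xrightarrow{j\to\infty}\;\max_{|z-y^0|\le\rho}F_{c^0}-F_{c^0}(y^0)=O(\rho^2).$$
Hence $a_j\to0$. The point $y^j$ minimizes $\hat F_j-\langle a_j,z\rangle$, so it lies in the convex hull of the minimizers of $F_{c^j}-\langle a_j,z\rangle$ on $B$. For large $j$, this forces $y^j=\mu(c^j-(a_j,0))$. Then $y^j$ is critical for both $F_{c^j}$ and $F_{c^j}-\langle a_j,z\rangle$. So $a_j=0$ and $(c^j,y^j)\in A_0$.

We conclude that $A_0=A$. Choose $c$ with $(c,y_*)\in A$. Then $(c^*+\eps c,y_*)\in A_0$ for all $\eps>0$, and $\eps\to0$ gives $y_*=\mu(c^*)$. Finally, if $\M$ were compact, a maximizer of $F$ would be its only minimizer, which is absurd.
\end{proof}

We will use this through two consequences. The first is a lower bound that passes to limits.

\begin{Lem}\label{lem:support}
For every $y\in\M$ there is $C_y\ge1$ such that for all $F\in\mathcal C_t$ and $\xi\in T_y\M$ with $|\xi|\le1$
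$$F(\exp_y\xi)-F(y)\ge\langle\nabla F(y),\xi\rangle-C_y|\nabla F(y)|\,|\xi|^2.$$
\end{Lem}
\begin{proof}
Take $x_1,\dots,x_N$ from Lemma~\ref{lem:span} for $Q=\{y\}$. We can write $-\nabla F(y)=\sum_ic_i\nabla\ell_{x_i}(y)$ with $0\le c_i\le C|\nabla F(y)|$, where $C$ does not depend on $F$. By Lemma~\ref{lem:critical}, the function $F+\sum_ic_i\ell_{x_i}$ is minimal at $y$. Now apply Taylor's theorem to the finitely many functions $\ell_{x_i}\circ\exp_y$.
\end{proof}

The second consequence is that a single distant data point can pull in any prescribed direction.

\begin{Lem}\label{lem:degree}
For every unit vector $w\in T_y\M$ and every $R>0$, there is $x\in\M$ with $d(x,y)\ge R$ such that $-\nabla\ell_x(y)$ is a positive multiple of $w$.
\end{Lem}
\begin{proof}
By \eqref{eq:gauss}, we may enlarge $R$ so that $\ell_x(x)<\ell_x(y)$ whenever $d(x,y)\ge R$. Let $\Sigma$ be the boundary of a compact smooth domain containing $B(y,R)$. For $x\in\Sigma$ we have $\nabla\ell_x(y)\ne0$ by Lemma~\ref{lem:critical}.

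Let $\Psi^x_\tau$ be the flow of $-\nabla\ell_x$. The sublevel sets of $\ell_x$ are compact and its minimizer $\mu(x)$ is its only critical point, so every trajectory converges to $\mu(x)$. By Dini's theorem, the values of $\ell_x$ at $\Psi_\tau^x(x)$ and $\Psi^x_\tau(y)$ converge to $\min\ell_x$ uniformly in $x\in\Sigma$. By compactness and uniqueness of minimizers, both trajectories then converge to $\mu(x)$ uniformly in $x\in\Sigma$. For $\tau>0$ they lie in $\{\ell_x<\ell_x(y)\}$, so they avoid $y$. Hence, for every $\delta>0$, the three maps
$$x\mapsto x,\qquad x\mapsto\mu(x),\qquad x\mapsto\Psi_\delta^x(y)$$
from $\Sigma$ to $\M\setminus\{y\}$ are homotopic.

Suppose that $-\nabla\ell_x(y)\notin[0,\infty)w$ for all $x\in\Sigma$. In normal coordinates at $y$ we have $\Psi_\delta^x(y)=-\delta\nabla\ell_x(y)+O(\delta^2)$. For small $\delta$, the third map thus takes values in a coordinate ball from which the half-line $[0,\infty)w$ has been removed. This set is contractible, so $[\Sigma]=0$ in $H_{m-1}(\M\setminus\{y\};\mathbb Z_2)$. But $[\Sigma]$ is the image of the generator of $H_m(\M,\M\setminus\{y\};\mathbb Z_2)$ under the boundary map. That map is injective, since $H_m(\M;\mathbb Z_2)=0$ for noncompact $\M$. This is a contradiction.
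\end{proof}

\subsection{The Likelihood of Distant Data Points}

The error in \eqref{eq:gauss} is of order $d(x,y)$, which is also the order of the variation of $d(x,\cdot)^2$ near $y$. So \eqref{eq:gauss} does not directly describe the local shape of $\ell_x$ for distant $x$. It does determine the speed of the Brownian bridge from $x$ to $y$ just before arrival, and this gives an upper bound that is sharp at $y$.

\begin{Lem}\label{lem:barrier}
Let $w\in T_y\M$ be a unit vector. Then $\gamma_w$ is a ray, and there are functions $G_k=\eps_k(\ell_{x_k}-\ell_{x_k}(y))$ with $\eps_k>0$ and $x_k\in\M$ such that
$$\nabla G_k(y)\to-w\qquad\text{and}\qquad\limsup_{k\to\infty}G_k(y')\le b_{w,r}(y')\quad\text{for all }y'\in\M,\ r>0.$$
\end{Lem}
\begin{proof}
By Lemma~\ref{lem:degree}, choose $x_k$ with $D_k:=d(x_k,y)\to\infty$ such that $-\nabla\ell_{x_k}(y)$ is a positive multiple of $w$. Put $\eps_k:=t/D_k$. For an integer $s$ with $1\le s\le D_k/2$, consider the probability density
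$$\pi_{k,s}(z):=\frac{p(x_k,z,t-\eps_ks)\,p(z,y,\eps_ks)}{p(x_k,y,t)}.$$
Write $\rho:=d(z,y)$, so that $|D_k-\rho|\le d(x_k,z)\le D_k+\rho$. By \eqref{eq:gauss} there is $C_1>0$, independent of $k$, $s$ and $z$, with
\begin{align*}
-\ln\pi_{k,s}(z)&\ge\frac{D_k}{2t}\Big(\frac{(D_k-\rho)^2}{D_k-s}+\frac{\rho^2}{s}-D_k\Big)-C_1(D_k+\rho)\\
&\ge\frac{D_k}{2t}\,\frac{(\rho-s)^2}{s}-C_1(D_k+\rho).
\end{align*}
The second step holds because the large bracket equals $(\rho-s)^2\big(\frac1s+\frac1{D_k-s}\big)$. Outside the compact set $S_s:=\{z:(\rho-s)^2\le8C_1ts\}$, it follows that
$$\pi_{k,s}(z)\le e^{-C_1D_k}\exp\Big(C_1\rho-\frac{(\rho-s)^2}{4ts}\Big).$$
The last factor is integrable, so the mass outside $S_s$ tends to zero as $k\to\infty$. After passing to a diagonal subsequence, for every $s$ the measures $\pi_{k,s}(z)\,dz$ converge weakly to a probability measure on $S_s$. Let $z_s$ be a point of its support.

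Fix $y'\in\M$ and a ball $B$ about $z_s$. The Chapman--Kolmogorov equation gives
$$\frac{p(x_k,y',t)}{p(x_k,y,t)}=\int\frac{p(z,y',\eps_ks)}{p(z,y,\eps_ks)}\,\pi_{k,s}(z)\,dz\ge\Big(\int_B\pi_{k,s}\Big)\inf_{z\in B}\frac{p(z,y',\eps_ks)}{p(z,y,\eps_ks)}.$$
Here $\int_B\pi_{k,s}$ stays bounded away from zero. We apply $-\eps_k\ln$, use \eqref{eq:gauss} at time $\eps_ks$, let $k\to\infty$ and then shrink $B$ to $z_s$. With $\rho_s:=d(z_s,y)$, the result is
\begin{equation}\label{eq:upper}
\limsup_{k\to\infty}G_k(y')\le\frac{d(z_s,y')^2-\rho_s^2}{2s}=d(z_s,y')-\rho_s+o(1)\qquad(s\to\infty),
\end{equation}
where the last step uses $\rho_s=s+O(\sqrt s)$.

Let $w_s$ be the initial direction of a minimizing geodesic from $y$ to $z_s$, and let $w'$ be an accumulation point of $(w_s)$. Then $\gamma_{w'}$ is a ray. For $r\le\rho_s$, the triangle inequality gives $d(z_s,y')-\rho_s\le b_{w_s,r}(y')$. So \eqref{eq:upper} implies $\limsup_kG_k\le b_{w',r}$ for all $r>0$.

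It remains to identify $w'$. Write $\nabla G_k(y)=-\beta_kw$ with $\beta_k>0$. Lemma~\ref{lem:support} with $\xi=-w/(2C_y)$ gives $G_k(\exp_y\xi)\ge\beta_k/(4C_y)$. Thus $(\beta_k)$ is bounded, and we may assume $\beta_k\to\beta$. The same lemma now yields
$$-\beta\langle w,\xi\rangle-C_y\beta|\xi|^2\le b_{w',1}(\exp_y\xi)=-\langle w',\xi\rangle+O(|\xi|^2)$$
for all small $\xi$. Hence $\beta w=w'$, so $\beta=1$ and $w'=w$.
\end{proof}

We can now balance any data point by two distant ones in nearly opposite directions. Along the line joining them, these two contribute almost nothing to the Hessian.

\begin{Thm}[Uniqueness at one time]\label{thm:single}
If $\M$ satisfies $(U_t)$ for some $t>0$, then $\ell^t_x$ is convex for every $x\in\M$, and $\M$ is simply connected without focal points.
\end{Thm}
\begin{proof}
By Lemma~\ref{lem:barrier}, all geodesics are minimizing. So $\M$ is simply connected without conjugate points.

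Fix $x,y\in\M$ and a unit vector $e\in T_y\M$, and let $a:=\nabla\ell_x(y)$. For $N>|a|$, write
$$\tfrac12a\pm Ne=c_\pm w_\pm,\qquad|w_\pm|=1,\quad0<c_\pm\le2N.$$
Let $G_k^\pm$ be the functions of Lemma~\ref{lem:barrier} for $w_\pm$. Up to an additive constant, $F_k:=\ell_x+c_+G_k^++c_-G_k^-$ lies in $\mathcal C_t$, and $\nabla F_k(y)\to a-c_+w_+-c_-w_-=0$. Lemma~\ref{lem:support} gives $\liminf_k(F_k(y')-F_k(y))\ge0$ for $y'$ near $y$. Consequently,
$$\ell_x+c_+b_{w_+,1}+c_-b_{w_-,1}$$
has a local minimum at $y$. By Hessian comparison, $\nabla^2b_{w,1}(e,e)\le C|e-\langle e,w\rangle w|^2$ at $y$, with $C$ independent of $w$. The distance from $e$ to the lines $\R w_\pm$ is at most $|a|/(2N)$. Therefore
$$\nabla^2\ell_x(e,e)\ge-C(c_++c_-)\frac{|a|^2}{4N^2}\ge-\frac{C|a|^2}{N}.$$
Letting $N\to\infty$ shows that $\ell_x$ is convex.

In particular, the functions $G_k$ associated with a unit vector $w\in T_y\M$ are convex, so $G_k(\exp_y\xi)\ge\langle\nabla G_k(y),\xi\rangle$. In the limit, $b_{w,r}(\exp_y\xi)\ge-\langle w,\xi\rangle$. Thus $\nabla^2b_{w,r}(y)\ge0$ for all $r>0$. By Theorem~\ref{thm:focal}, these Hessians strictly decrease on $w^\perp$, so they are positive definite there and $\M$ has no focal points.
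\end{proof}

\subsection{Rigidity for Long Diffusion Times}

Up to and including Lemma~\ref{lem:spectrum}, we assume that $(U_{t_k})$ holds for a sequence $t_k\to\infty$. By Theorem~\ref{thm:single}, all $\ell_x^{t_k}$ are convex, and $\M$ is the universal cover of a closed manifold $\M/\Gamma$ without focal points.

\begin{Notation}
For $\kappa>0$, let $\mathcal H_\kappa$ be the set of positive solutions of $\Delta u=\kappa^2u$ on $\M$. A function $u\in\mathcal H_\kappa$ is \emph{minimal} if every nonnegative solution bounded by $u$ is a multiple of $u$.
\end{Notation}

By the elliptic Harnack inequality, $\{u\in\mathcal H_\kappa:u(y)=1\}$ is compact in $C^\infty_{\mathrm{loc}}$ for each $y$. It is convex, and its extreme points are minimal. We first show that minimal solutions arise as long time limits of likelihood ratios and therefore inherit log-concavity. The proof follows the classical zero-two law for Markov operators \cite{Foguel,Derriennic}.

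\begin{Lem}\label{lem:minimal}
If $u\in\mathcal H_\kappa$ is minimal, then $-\ln u$ is convex.
\end{Lem}
\begin{proof}
By Theorem~\ref{thm:heat}, the kernels $q_t(y,z):=e^{-\kappa^2t/2}p(y,z,t)u(z)/u(y)$ define a semigroup of Markov operators $Q_t$ on $L^\infty(\M)$. Fix $\tau>0$. By \eqref{eq:harnack}, there is $\delta\in(0,1)$ with $q_{1+2\tau}\ge\delta(q_1+q_{1+\tau})/2$. Hence
$$Q_{1+2\tau}=\delta\,Q_1\frac{I+Q_\tau}{2}+(1-\delta)S,$$
where $S$ is a Markov operator commuting with all $Q_t$. Moreover,
$$\Big\|\Big(\frac{I+Q_\tau}{2}\Big)^j(I-Q_\tau)\Big\|\le2^{-j}\sum_i\Big|\binom ji-\binom j{i-1}\Big|=2^{1-j}\binom{j}{\lfloor j/2\rfloor}\xrightarrow{j\to\infty}0.$$
Expanding the powers of $Q_{1+2\tau}$ binomially, we conclude that $\|Q_t(I-Q_\tau)\|\to0$ as $t\to\infty$.

We claim that for all $o,y\in\M$
\begin{equation}\label{eq:tv}
\int|q_t(y,z)-q_t(o,z)|\,dz=\int\Big|\frac{p(z,y,t)}{p(z,o,t)}\frac{u(o)}{u(y)}-1\Big|\,q_t(o,z)\,dz\xrightarrow{t\to\infty}0.
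\end{equation}
Otherwise there are $\eta>0$, $s_j\to\infty$ and functions $|f_j|\le1$ with $Q_{s_j}f_j(y)-Q_{s_j}f_j(o)\ge\eta$. Let $f$ be a weak-$*$ accumulation point of $Q_{s_j-1}f_j$. Then $Q_1f(y)-Q_1f(o)\ge\eta$, and $Q_\tau f=f$ for all $\tau>0$ by the first paragraph. So $\frac12(1+f)u$ has a smooth version which solves the same equation as $u$ and lies between $0$ and $u$. By minimality $f$ is constant, a contradiction.

Given finitely many points $y_i$, by \eqref{eq:tv} we can choose $z_k$ such that
$$\ell^{t_k}_{z_k}(y_i)-\ell^{t_k}_{z_k}(o)\to-\ln u(y_i)+\ln u(o)\qquad\text{for all }i.$$
Applying this to three points of a geodesic shows that $-\ln u$ is convex.
\end{proof}

Next, we show that for large $\kappa$ there are solutions growing at nearly the maximal rate in almost every direction. For a unit vector $w\in T_y\M$, put
$$\sigma_\kappa(w):=\max\{\kappa^{-1}\langle\nabla u(y),w\rangle:u\in\mathcal H_\kappa,\ u(y)=1\}.$$

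\begin{Lem}\label{lem:directions}
The set $\mathcal H_\kappa$ is not empty, and there is $C_0$, independent of $\kappa$, such that $|\nabla\ln u|\le\kappa+C_0$ for all $u\in\mathcal H_\kappa$. Moreover, there are $\kappa_j\to\infty$ such that $\sigma_{\kappa_j}(w)\to1$ for almost every unit vector $w$.
\end{Lem}
\begin{proof}
For $x\in\M$ and $r:=d(x,\cdot)$, we have $0\le\Delta r\le C_2$ on $\{r\ge1\}$, with $C_2$ independent of $x$. So on $\{r>1\}$ the equation $\Delta u=\kappa^2u$ has the subsolution and supersolution on the left and right of
\begin{equation}\label{eq:exterior}
e^{-(\kappa+C_2)(r-1)}\le u_x\le e^{-\kappa(r-1)},
\end{equation}
and hence a solution $u_x$ between them. Normalizing at a fixed point and letting $x\to\infty$ along a subsequence produces an element of $\mathcal H_\kappa$. Thus $\sigma_\kappa$ is well defined, continuous and $\Gamma$-invariant.

For $u\in\mathcal H_\kappa$, the function $\phi:=-\ln u$ satisfies
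\begin{equation}\label{eq:phi}
\Delta\phi=|\nabla\phi|^2-\kappa^2.
\end{equation}
By compactness of $\M/\Gamma$ and of the set of normalized solutions, the supremum $A$ of $|\nabla\phi|$ over all points and all $u\in\mathcal H_\kappa$ is attained. Where it is attained, $\nabla\Delta\phi=\nabla|\nabla\phi|^2=0$. If $\operatorname{Ric}\ge-\Lambda g$ with $\Lambda\ge0$, Bochner's formula gives
$$0\ge\tfrac12\Delta|\nabla\phi|^2\ge\tfrac1m(A^2-\kappa^2)^2-\Lambda A^2$$
at this point. Hence $A\le\kappa+C_0$ with $C_0:=\sqrt{m\Lambda}$, and $\sigma_\kappa\le1+C_0/\kappa$.

Fix $\kappa$ and $\eta>0$. There is $R_0>1$ such that
$$\kappa^{-1}\langle\nabla\ln u_x(y),w\rangle\le\sigma_\kappa(w)+\eta$$
whenever $d(x,y)\ge R_0$ and $w\in T_y\M$ is a unit vector. Otherwise, translating a sequence of counterexamples by $\Gamma$ and passing to a normalized limit would contradict the definition of $\sigma_\kappa$. We take $x=\gamma_w(R+R_0)$, integrate this inequality along $\gamma_w|_{[0,R]}$ and use \eqref{eq:exterior} at both ends. This gives
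$$\int_0^R\big(\sigma_\kappa(\dot\gamma_w(s))+\eta\big)\,ds\ge R-\frac{C_2R_0}{\kappa}$$
for all $w$ and $R>0$. Now average over the normalized Liouville measure on the unit tangent bundle of $\M/\Gamma$, which is invariant under the geodesic flow. Letting $R\to\infty$ and $\eta\to0$, we find that $\sigma_\kappa$ has mean at least $1$. Together with the upper bound, this gives $\sigma_\kappa\to1$ in $L^1$ as $\kappa\to\infty$, and hence almost everywhere along a sequence.
\end{proof}

For a unit vector $w\in T_y\M$, let $h(w):=\Delta b_w(y)$ be the mean curvature of the corresponding horosphere. By Theorem~\ref{thm:focal}, $h$ is continuous. Equation \eqref{eq:phi} converts the convexity of $\phi$ into monotonicity of $\Delta\phi$ along gradient lines. We pass this to the limit $\kappa\to\infty$ by expressing it in terms of volumes.

\begin{Lem}\label{lem:monotone}
For every unit vector $w$, the function $s\mapsto h(\dot\gamma_w(s))$ is nonincreasing.
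\end{Lem}
\begin{proof}
By continuity, it suffices to treat $w\in T_y\M$ with $\sigma_{\kappa_j}(w)\to1$. The linear functional defining $\sigma_{\kappa_j}(w)$ attains its maximum at an extreme point $u_j$. By Lemma~\ref{lem:minimal}, $f_j:=-\kappa_j^{-1}\ln u_j$ is convex, and \eqref{eq:phi} reads
\begin{equation}\label{eq:f}
\Delta f_j=\kappa_j\big(|\nabla f_j|^2-1\big).
\end{equation}
With Lemma~\ref{lem:directions}, this gives $1\le|\nabla f_j|\le1+C_0/\kappa_j$ and $0\le\nabla^2f_j\le(\Delta f_j)g\le Cg$. So a subsequence converges in $C^1_{\mathrm{loc}}$ to a convex function $f$ with Lipschitz gradient, $|\nabla f|=1$, $f(y)=0$ and $\nabla f(y)=-w$.

We claim that $f=b_w$. Integral curves of $-\nabla f$ are minimizing geodesics, so $f(\gamma_w(r))=-r$. For $z\in\M$, convexity along the geodesic from $z$ to $\gamma_w(r)$ gives
$$\langle\nabla f(z),-\nabla b_{w,r}(z)\rangle\le\frac{-r-f(z)}{d(z,\gamma_w(r))}\xrightarrow{r\to\infty}-1.$$
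Both vectors on the left have unit length, so $\nabla b_{w,r}\to\nabla f$ pointwise. Integrating along paths from $y$ proves the claim.

Let $\Phi^j_s$ and $\Phi_s$ be the flows of $\nabla f_j$ and of the $C^1$ vector field $\nabla b_w$. Let $J_j(z,s)$ and $J(z,s)$ be their Jacobian determinants. By \eqref{eq:f},
$$\partial_s^2\ln J_j(z,s)=\partial_s\big(\Delta f_j(\Phi_s^j(z))\big)=2\kappa_j\nabla^2f_j(\nabla f_j,\nabla f_j)\ge0.$$
By H\"older's inequality, for every nonzero continuous $\chi\ge0$ with compact support, the function
$$s\mapsto\int\chi(z)J_j(z,s)\,dz=\int\chi(\Phi^j_{-s}(z))\,dz$$
is therefore log-convex. The flows have bounded speed and converge locally uniformly, so $s\mapsto\int\chi(z)J(z,s)\,dz$ is log-convex as well. Since $J$ is continuous, we may let $\chi$ concentrate at $y$. It follows that
$$\ln J(y,s)=\int_0^s\Delta b_w(\gamma_w(-\tau))\,d\tau=\int_0^sh(\dot\gamma_w(-\tau))\,d\tau$$
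is convex in $s$, which is the assertion.
\end{proof}

By this monotonicity, the region where spheres have small mean curvature carries an exponentially small fraction of the volume. Averaging McKean's lower bound for $\lambda_0$ \cite{McKean} over $\Gamma$ then gives the required equality.

\begin{Lem}\label{lem:spectrum}
We have $4\lambda_0=v^2$.
\end{Lem}
\begin{proof}
Since $0\le4\lambda_0\le v^2$, we may assume $v>0$. Fix $0<\eps<v$ and $o\in\M$, and put $r:=d(o,\cdot)$ and $Z:=\{y\ne o:\Delta r(y)<v-\eps\}$. By Theorem~\ref{thm:focal} and Dini's theorem on the unit tangent bundle of $\M/\Gamma$,
$$0\le h(-\nabla r)\le\Delta r\le h(-\nabla r)+o(1)\qquad\text{uniformly as }r\to\infty,$$
where the first two inequalities hold for all $r>0$. If $y\in Z$, Lemma~\ref{lem:monotone} shows that $h(-\nabla r)<v-\eps$ on the whole geodesic from $y$ to $o$. Now $\Delta r$ is the radial logarithmic derivative of the volume density in polar coordinates about $o$. So this density is at most $Ce^{(v-\eps/2)r}$ on $Z$, and
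\begin{equation}\label{eq:bad}
\vol(Z\cap B(o,R))\le C'e^{(v-\eps/2)R}.
\end{equation}

Let $\chi\in C_c^\infty(B(o,R_1))$ with $\|\chi\|_{L^2}=1$, and write $\chi_\zeta:=\chi\circ\zeta^{-1}$ for $\zeta\in\Gamma$. Integration by parts gives
$$(v-\eps)\Big(1-\int_Z\chi_\zeta^2\Big)\le\int\chi_\zeta^2\,\Delta r=-2\int\chi_\zeta\langle\nabla\chi_\zeta,\nabla r\rangle\le2\|\nabla\chi\|_{L^2}.$$
The number of $\zeta\in\Gamma$ with $d(o,\zeta o)\le R$ is $e^{vR+o(R)}$. The sum of the corresponding $\chi_\zeta^2$ is supported in $B(o,R+R_1)$ and is bounded independently of $R$. By \eqref{eq:bad}, the average of $\int_Z\chi_\zeta^2$ over these $\zeta$ tends to zero as $R\to\infty$. Hence $v-\eps\le2\|\nabla\chi\|_{L^2}$. As $\eps$ and $\chi$ were arbitrary, $v^2\le4\lambda_0$.
\end{proof}

Combining the four subsections, we arrive at the main result.

\begin{Thm}[Characterization of long time uniqueness]\label{thm:main}
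Let $\M$ be a connected Riemannian manifold of dimension $m\ge2$ with a compact quotient. The following are equivalent:
\begin{enumerate}
\item[1)] There is a sequence $t_k\to\infty$ such that, for each $k$, every finitely supported distribution on $\M$ has a unique diffusion $t_k$-mean.
\item[2)] For every $t>0$, every distribution on $\M$ with finite second moment has a unique diffusion $t$-mean.
\item[3)] For all $x\in\M$ and $t>0$, the heat kernel $p(x,\cdot,t)$ is strictly log-concave.
\item[4)] $\M$ is a simply connected symmetric space of nonpositive curvature.
\end{enumerate}
\end{Thm}
\begin{proof}
Theorem~\ref{thm:logconcave} shows that 4) implies 3). Under 3), the function $\E[\ell_X^t]$ is strictly convex, and it has compact sublevel sets by \eqref{eq:gauss}. This gives 2), which implies 1).

Assume 1). By Theorem~\ref{thm:single}, $\M$ is the universal cover of a closed manifold without focal points, and $4\lambda_0=v^2$ by Lemma~\ref{lem:spectrum}. By Theorem~\ref{thm:LS}, $\M$ is locally symmetric. Being complete and simply connected, it is a symmetric space. It has no conjugate points, so it has no factor of compact type, and its curvature is nonpositive.
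\end{proof}

\begin{Rm}
If 4) fails, there is $t_0$ such that for every $t>t_0$ some finitely supported distribution, which may depend on $t$, has at least two diffusion $t$-means. This applies to the universal cover of a closed surface of non-constant negative curvature, however close to hyperbolic its metric is. Intrinsic means on such a space are always unique.
\end{Rm}

\begin{Rm}\label{rm:DR}
The compact quotient cannot be replaced by homogeneity. The Damek--Ricci spaces \cite{DR} are simply connected, homogeneous and nonpositively curved, and most of them are not symmetric. Their heat semigroup preserves radial functions, on which the Laplacian acts as $\partial_r^2+\big(\frac{n_1}{2}\coth\frac r2+n_2\coth r\big)\partial_r$ with $n_1,n_2\ge0$. This has the form \eqref{eq:radial} with $\fa=\R$. The proof of Theorem~\ref{thm:logconcave} therefore applies to radial functions, and these spaces satisfy 1), 2) and 3).
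\end{Rm}

\section{Outlook}
\label{sec:outlook}

On simply connected symmetric spaces of nonpositive curvature, diffusion means form a well defined family of point estimates, which are estimated at the standard rate and converge for $t\to\infty$. No other manifold with a compact quotient guarantees uniqueness at arbitrarily large times. By Theorem~\ref{thm:single}, even a guarantee at one time requires simple connectivity and the absence of focal points. Our results do not decide what happens at short times on the remaining manifolds. For negative curvature we expect a single transition.

\begin{Conj}
Let $\M$ be the universal cover of a closed manifold of negative sectional curvature which is not locally symmetric. Then there is $t_*\in(0,\infty)$ such that $(U_t)$ holds for $t<t_*$ and fails for $t>t_*$.
\end{Conj}

Theorem~\ref{thm:main} gives the failure for large $t$. The short time part would follow from a positive lower bound on $\nabla^2\ell^t_x(y)$ for small $t$ that is uniform in $d(x,y)$. A second open problem is to classify the homogeneous manifolds on which diffusion means are unique at all times. By Theorem~\ref{thm:logconcave} and Remark~\ref{rm:DR}, they include all products of Damek--Ricci spaces and simply connected symmetric spaces of nonpositive curvature.

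\end{document}
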